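# Robust Kernelized Bandits Can Require Polynomially Many Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

We study batched optimization of a noisy function with bounded Matérn RKHS norm, where a point is judged by its value after a worst-case perturbation. Ma, Chen and Scarlett (2026) attain regret $\widetilde O(\sqrt{T\gamma_T})$ with $O(\log\log T)$ batches for every perturbation model, where $T$ is the time horizon and $\gamma_T$ is the maximum information gain. Without perturbations, further batches save only logarithmic factors. We show that this fails in the robust setting. For every smoothness $\nu$ and dimension $d$, we construct one metric on $[0,1]^d$ whose minimax regret with $B\ge2\log_2T$ adaptive batches is $\widetilde\Theta(\sqrt{T\gamma_{T/B}})$ up to $B=T^{d/(2\nu+2d)}$, and stays at that level afterwards. Near-optimal regret therefore takes polynomially many batches. For a second metric, $\widetilde O(\sqrt T)$ regret is attainable, yet $O(\log\log T)$ batches force $\widetilde\Omega(\sqrt{T\gamma_T})$. Finally, we prove an upper bound for every perturbation model, which shows that our exponent of $B$ is the worst possible for simple regret.

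## 1 Introduction

In kernelized bandits, an algorithm optimizes a function in a Reproducing Kernel Hilbert Space (RKHS) from noisy evaluations. Applications often add two requirements. Evaluations should be run in a few parallel batches, and the chosen points should remain good when perturbed.

Ma, Chen and Scarlett (2026) combine these requirements, with perturbations specified by an arbitrary known distance function. Their robust-BPE algorithm has cumulative regret $\widetilde O(\sqrt{T\gamma_T})$ with $O(\log\log T)$ batches. This is near-optimal for Euclidean balls of fixed radius. Other distance functions can allow much lower regret, so one may hope for an algorithm that exploits the distance function while keeping the number of batches small.

We show how far such an improvement can go for the Matérn kernel:

- We construct a metric with minimax regret
$$\widetilde\Theta\Big(T^{\frac{\nu+d}{2\nu+d}}\,B^{-\frac{d}{4\nu+2d}}+T^{\frac{2\nu+3d}{4\nu+4d}}\Big)$$
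for all $B\ge2\log_2T$ (Theorem 1). The metric depends on neither $T$ nor $B$, and the lower bound allows adaptive batch sizes.
- We construct a metric for which $\widetilde O(\sqrt T)$ regret is attainable, but no algorithm with $O(\log\log T)$ batches beats the robust-BPE bound by more than logarithmic factors (Theorem 2).
- We prove a converse for simple regret (Theorem 3). Whenever a sequential algorithm beats the robust-BPE rate polynomially, $B$ batches gain the factor $B^{d/(4\nu+2d)}$ over that rate, for all $B$ up to a power of $T$.

### 1.1 Related Work

**Batched bandits.** For finitely many arms, $O(\log\log T)$ batches give near-optimal regret (Perchet et al., 2016; Gao et al., 2019). Li and Scarlett (2022) attain $\widetilde O(\sqrt{T\gamma_T})$ regret for kernels with this many batches, and Ma, Chen and Scarlett (2026) sharpen the batch count. This regret is near-optimal for the Matérn kernel (Scarlett et al., 2017), and the lower bound extends to all non-constant continuous kernels on compact domains (Ma and Scarlett, 2026). Much larger batch complexities are known under memory constraints (Huang et al., 2026), which we do not impose.

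**Robust settings.** Bogunovic et al. (2018) introduce the perturbation model. One of their special cases is *robust group identification*, in which the domain is partitioned and each group is judged by its worst member (see also Wang and Scarlett, 2022). Our metrics are of this type. The lower bounds of Bogunovic et al. (2018) and Cai and Scarlett (2021) concern norm balls and hold for sequential algorithms, so they do not measure the cost of batching.

**Round complexity.** Pointer chasing is a classical source of round lower bounds (Nisan and Wigderson, 1993), and round hierarchies are known for noiseless queries (Canonne and Gur, 2017; Li et al., 2026). We express pointers through maxima and minima by adapting the monotone address function of Wegener (1985). We also use the depth-robust graphs of Erdős et al. (1975), which Mahmoody et al. (2013) used to force sequential work in cryptography. The additional issues here are weak noisy observations, the RKHS norm constraint, and the regret paid while following pointers.

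## 2 Problem Setup

Let $\mathcal X=[0,1]^d$, let $k$ be the Matérn kernel with smoothness $\nu>0$ and $k(x,x)=1$, and let $\|f\|_k\le\Psi$. A known distance function $\rho$ and radius $\xi$ define $\mathcal N(x)=\{x':\rho(x,x')\le\xi\}$, which we assume contains $x$. The robust value and regret of $x$ are
$$g_f(x)=\inf_{x'\in\mathcal N(x)}f(x'),\qquad r_f(x)=\sup_{x''\in\mathcal X}g_f(x'')-g_f(x).$$

At time $t$, the algorithm selects $x_t$ and queries some $x_t'\in\mathcal N(x_t)$. The response is $f(x'_t)$ plus independent $N(0,\sigma^2)$ noise, and it is revealed when the current batch ends. There are at most $B$ batches. Unless stated otherwise they are *adaptive*, meaning that each batch size may depend on earlier batches. Algorithms may be randomized, and $B=T$ is the fully sequential setting.

The minimax cumulative and simple regrets are
$$R^*_\rho(T,B)=\inf_{\rm alg}\sup_f\mathbb E\sum_{t=1}^Tr_f(x_t),\qquad r^*_\rho(T,B)=\inf_{\rm alg}\sup_f\mathbb E\,r_f(x^{(T)}),$$
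where $x^{(T)}$ is reported after at most $T$ queries. Reporting a uniformly random $x_t$ shows that $Tr^*_\rho\le R^*_\rho$.

Constants may depend on $d$, $\Psi$, $\sigma$ and the kernel, and $T$ is assumed sufficiently large. A tilde hides powers of $\log T$. We write
$$\bar\gamma_t=t^{\frac d{2\nu+d}},\qquad B_T=T^{\frac d{2\nu+2d}}.$$
The maximum information gain satisfies $\gamma_t=\Theta(\bar\gamma_t)$ (Janz et al., 2026). For $1\le b\le B_T$, let $j(b)$ be the largest integer $j$ with $2^{jd}\le\bar\gamma_{T/b}$. Direct substitution gives
$$b\le B_T\le\bar\gamma_{T/b},\qquad j(b)=\Theta(\log T),\qquad 2^{-2\nu j(b)}=\Theta\big(b\,\bar\gamma_{T/b}/T\big).\tag{1}$$

## 3 A Polynomial Trade-off Between Batches and Regret

### 3.1 Existing Results

**Lemma 1** (Ma, Chen and Scarlett, 2026, Theorem 3). *On a finite domain $\mathcal X$ with any distance function, robust-BPE uses $O(\log\log T)$ fixed batches and, with probability at least $1-\delta$, has cumulative regret*
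$$O\Big(\big(\Psi+\sqrt{\log(|\mathcal X|/\delta)}+\sqrt{\log\log\log T}\big)\sqrt{T\gamma_T}\Big).$$

We use this result only for comparison.

### 3.2 The Construction

The construction has one *level* for each integer $j\ge2$. Set $q=\lceil\nu+d/2\rceil$, $\alpha=\min\{\nu,1/2\}$, and
$$M_j=2^{jd-1},\qquad m_j=q+2j^2(jd-1),\qquad a_j=2^{-j}/(4m_j).$$
The only free parameters are integer caps $1\le K_j\le M_j$.

**Cells and sites.** The *ordinary cells* of level $j$ are the $M_j$ dyadic cubes of side $2^{-j}$ in $[\frac12,1]\times[0,1]^{d-1}$, labeled by $\mathbb Z_{M_j}$. The *root cell* is $[2^{-j},2^{1-j}]\times[0,2^{-j}]^{d-1}$. Its interior meets no other cell of any level.

In each cell, cut the segment through the center in the first coordinate direction into $2m_j$ equal pieces. The midpoints are the *sites* of the cell, numbered in order. The open balls of radius $a_j$ around the level-$j$ sites are disjoint and lie within their cells. Sites of different levels are treated as distinct.

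**Messages.** A *message* $w$ is a list of $j^2$ pairs $(i,u)\in[M_j]\times\mathbb Z_{M_j}$. Write it in binary and prepend $q$ ones, which gives $m_j$ bits. Then replace each 1 by 10 and each 0 by 01. The result is the indicator of a set $\mathcal C(w)\subset[2m_j]$ of size $m_j$. Distinct messages give distinct sets, and membership alternates over the first $2q$ positions.

**Chains.** A list of messages $(w_1,\dots,w_{K-1})$ determines cells $v_1,\dots,v_K$. The cell $v_1$ is the root. For $i\ge2$, the cell $v_i$ is the sum in $\mathbb Z_{M_j}$ of the entries $u$ over all pairs $(i,u)$ in $w_1,\dots,w_{i-1}$. The list is *legal* if $K\le K_j$ and these cells are distinct. Prefixes of legal lists are legal, including the empty list.

A *chain* $\tau=(w_1,\dots,w_{K-1};S)$ consists of a legal list and a set $S\subset[2m_j]$ of size $m_j+1$. Its sites are $\mathcal C(w_i)$ in cell $v_i$ for each $i<K$, together with $S$ in cell $v_K$. We write $z\in\tau$ for these sites.

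**The metric.** Let $Z_j$ be the number of pairs $(\tau,z)$ with $z\in\tau$ at levels up to $j$. For every such pair at level $j$, choose a point $x_{\tau,z}$ within Euclidean distance $\min\{a_j/2,e^{-Z_j/\alpha}\}$ of $z$, with all chosen points distinct. The *group* of $\tau$ is $G_\tau=\{x_{\tau,z}:z\in\tau\}$. The rest of $\mathcal X$ forms one further group. This last group is dense, so its robust value is $\min f$.

For $x\ne x'$, let $\rho(x,x')=1$ if the points share a group, and $\rho(x,x')=2$ otherwise. With $\rho(x,x)=0$, this is a metric. We take $\xi=1$, so that $\mathcal N(x)$ is the group of $x$.

### 3.3 Regret Bounds

**Theorem 1.** *Let $\rho$ be the metric with $K_j=M_j$, and let $b=\min\{B,B_T\}$. There are constants $c,C>0$ such that for every $B\ge1$,*
$$R^*_\rho(T,B)\ \ge\ T\,r^*_\rho(T,B)\ \ge\ c\,(\log T)^{-3(\nu+1)}\sqrt{T\bar\gamma_{T/b}},$$
*and for every $B\ge2\log_2T$,*
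$$R^*_\rho(T,B)\ \le\ C(\log T)^2\sqrt{T\bar\gamma_{T/b}}.$$

**Remark 1.** It follows that $\widetilde\Theta(T^{d/(2\nu+2d)})$ batches are necessary and sufficient to come within logarithmic factors of the sequential minimax regret. For $d=1$ and $\nu=\frac12$, the regret is $\widetilde\Theta(T^{3/4}B^{-1/4})$ until it reaches $T^{2/3}$ at $B=T^{1/3}$.

Shorter chains give the full gap between $\sqrt T$ and the bound of Lemma 1.

**Theorem 2.** *Fix $A>0$, and let $\rho$ be the metric with $K_j=\min\{M_j,\lceil j^{A+1}\rceil\}$.*

- *An algorithm with $O((\log T)^{A+3})$ batches has expected cumulative regret $\widetilde O(\sqrt T)$.*
- *If $B\le(\log T)^A$, then $R^*_\rho(T,B)\ge Tr^*_\rho(T,B)=\widetilde\Omega(\sqrt{T\bar\gamma_T})$.*

**Remark 2.** The proof of Theorem 2 uses only the first $O(\log T)$ levels. Their groups form a finite domain with $\log|\mathcal X|$ polylogarithmic in $T$. Both claims therefore also hold in the finite setting of Lemma 1.

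**Remark 3.** The trade-off in Theorem 1 also holds for fixed batches, up to logarithmic factors, once $B\ge C(\log T)^2$. To simulate $B'$ adaptive batches, use the grid $t_{i+1}=t_i+\max\{1,\lfloor t_i/B'\rfloor\}$, which has $O(B'\log T)$ points. When a simulated batch ends at time $t$, fill the at most $t/B'$ steps until the next grid point with uniformly drawn earlier actions. The expected regret grows by a factor of at most $(1+1/B')^{B'}\le e$.

The proofs are given in Appendices B.1 and B.2, and we outline them here. For the lower bound, we place bumps of height $\epsilon$ on a random chain with $K\approx b$ cells, so that only its group has positive value. Ignoring logarithms, the norm constraint is $K\epsilon^2\lesssim2^{-2\nu j}$, and exhaustive search is impossible if $T\epsilon^2\ll2^{jd}$. Balancing these gives $\epsilon^2\approx\bar\gamma_{T/b}/T$.

An ordinary linked list would not give this bound, since an algorithm could find a few of its cells by chance and follow the pieces in parallel. We instead split each address into additive shares, held by the parents of a vertex in a depth-robust graph. A long sequence of dependent lookups then survives even if a quarter of the cells are found by chance.

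For the upper bound, a pointer needs to be followed only if $f$ separates $\mathcal C(w)$ from its complement by $\epsilon$. Low-degree polynomials cannot produce the alternating pattern, so every such pointer uses part of the RKHS norm. This limits the number of pointers at fine levels, while coarse levels are small enough to explore in full.

## 4 General Distance Functions

**Theorem 3.** *Fix $\delta\in(0,1)$, let $2\le B\le B_T$, and set $n=\lfloor T/(B(\log T)^7)\rfloor$. For every distance function $\rho$, there is an algorithm with at most $B$ batches such that, for every $\|f\|_k\le\Psi$, with probability at least $1-\delta$,*
$$r_f(x^{(T)})\ \le\ \frac C\delta\,r^*_\rho(n,n)+C(\log T)^2\sqrt{\bar\gamma_{T/B}/T}.$$
*The constant $C$ and the required size of $T$ do not depend on $\rho$ or $B$.*

**Remark 4.** The simple regret bound for robust-BPE is $\widetilde O(T^{-\eta})$, where $\eta=\frac\nu{2\nu+d}$. Suppose that $r^*_\rho(n,n)=\widetilde O(n^{-\eta-\zeta})$ for some $\zeta>0$. Then Theorem 3 gives simple regret $\widetilde O(T^{-\eta}B^{-d/(4\nu+2d)})$ for all $2\le B\le\min\{B_T,T^{2\zeta/(1+2\zeta)}\}$. The metric of Theorem 1 satisfies this hypothesis, and its lower bound holds with probability at least $\frac12$. Hence the exponent of $B$ cannot be improved in either result.

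The proof is given in Appendix B.3. The algorithm simulates a sequential algorithm on an estimate of $f$, and uses real samples to check the wavelet coefficients on which the simulation relies. The check follows the idea of randomized certificates (Aaronson, 2008). Each failed check exposes a large coefficient, and there are fewer than $B$ of these.

## 5 Conclusion

Near-optimal regret in robust kernelized bandits can require polynomially many batches. We determined the trade-off for one metric up to logarithmic factors, and showed that its dependence on $B$ is extremal for simple regret. Our metrics are specially constructed, and we do not know whether a norm can behave similarly. We also leave open a cumulative regret version of Theorem 3.

## Appendix A: Properties of the Matérn RKHS

The norm $\|\cdot\|_k$ is equivalent to the Sobolev norm of $H^s([0,1]^d)$ with $s=\nu+d/2$ (Kanagawa et al., 2018). We use four standard facts.

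**(F1) Continuity.** If $\|f\|_k\le\Psi$, then $|f|\le\Psi$. By Sobolev embedding, $|f(x)-f(x')|=O(\|x-x'\|^\alpha)$.

**(F2) Polynomial approximation.** For any cubes $v\subset\mathcal X$ of side $h$ with disjoint interiors,
$$\sum_v\ \inf_{\deg P<q}\|f-P\|^2_{L^\infty(v)}\le Ch^{2\nu}\|f\|_k^2.$$
Indeed, the Bramble–Hilbert lemma, which also holds for fractional $s$ (Dupont and Scott, 1980), combines with Sobolev embedding and rescaling to bound each term by $Ch^{2\nu}|f|^2_{H^s(v)}$. These squared seminorms sum to at most $|f|^2_{H^s(\mathcal X)}$.

**(F3) Bumps.** Fix a smooth $\phi:\mathbb R^d\to[0,1]$ that is supported in the open unit ball and equals 1 on the closed ball of radius $\frac12$. If the open balls of radius $a\le1$ around $z_1,\dots,z_N$ are disjoint, then
$$\Big\|\sum_i\phi\big((\cdot-z_i)/a\big)\Big\|_k^2\le CNa^{-2\nu}.$$
This follows by interpolating between the squared $L^2(\mathbb R^d)$ and $H^q(\mathbb R^d)$ norms, which are $O(Na^d)$ and $O(Na^{d-2q})$.

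**(F4) Wavelets** (Cohen et al., 1993; Cohen, 2003). There is an orthogonal basis $(\psi_\lambda)$ of $L^2(\mathcal X)$ consisting of continuous functions, with $O(2^{jd})$ elements at each resolution $|\lambda|=j\ge0$, such that:

- $\|\psi_\lambda\|_2^2=2^{-|\lambda|d}$ and $\|\psi_\lambda\|_\infty=O(1)$;
- $\psi_\lambda$ is supported in a box $D_\lambda\subset\mathcal X$ of volume $O(2^{-|\lambda|d})$, and every point lies in $O(1)$ boxes per resolution;
- $\|\sum_\lambda\theta_\lambda\psi_\lambda\|_k^2=\Theta(\sum_\lambda2^{2\nu|\lambda|}\theta_\lambda^2)$.

## Appendix B: Proofs of the Main Results

### B.1 Lower Bounds in Theorems 1 and 2

#### B.1.1 Definitions and Auxiliary Lemmas

**Lemma 2** (Erdős et al., 1975; Alwen et al., 2018, Theorem 4.1 of the arXiv version). *For all sufficiently large $K$, there is a directed acyclic graph on $K$ vertices, with in-degree $O(\log K)$, in which deleting any set of at most $K/4$ vertices leaves a path on at least $K/4$ vertices.*

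Reverse all edges, number the vertices topologically, and add any missing edges $i\to i+1$. The path property is preserved, the out-degree is $O(\log K)$, and every $i\ge2$ has a parent.

Fix a large level $j$, write $M=M_j$ and $m=m_j$, and let $K\le K_j$. Choose disjoint *pools* $\mathcal P_2,\dots,\mathcal P_K\subset\mathbb Z_M$, each of size $\lfloor M/K\rfloor\ge M/(2K)$. Draw a chain $\tau$ as follows.

1. Independently for each $i\ge2$, draw $v_i$ uniformly from $\mathcal P_i$. Then draw *shares* $u_{li}\in\mathbb Z_M$, one for each parent $l$ of $i$, uniformly subject to $\sum_lu_{li}=v_i$.
2. For each $l<K$, draw an independent uniform $u_{l1}\in\mathbb Z_M$.
3. Let $w_l$ list $(1,u_{l1})$ and the pairs $(i,u_{li})$ for the children $i$ of $l$, padded with $(1,0)$. Take $S=[m+1]$.

The pairs fit in a message because $O(\log K)=O(j)$. Pairs with first entry 1 affect no address, so $\tau$ is a chain whose cells are the root $v_1$ followed by $v_2,\dots,v_K$.

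In the *query game*, a player names a set of level-$j$ cells in each round. For each named cell, it then learns which sites belong to $\tau$. It wins if it finally outputs $\tau$. Set $c_0=10^{-4}$.

**Lemma 3.** *A player with at most $Q$ queries and $H$ rounds wins with probability at most $\frac14$ if either (a) $Q\le K-2$, or (b) $Q+K\le c_0M$ and $H+1<K/4$.*

*Proof.* In case (a), some $v_l$ with $l<K$ is never queried. Given the addresses and the player's view, $u_{l1}$ is still uniform. The winning probability is therefore at most $1/M$.

In case (b), add a round in which the player queries the first $K$ cells of its output. It then makes at most $c_0M$ queries, and a winning player queries every $v_i$. Let $\beta_i\le\infty$ be the first round in which $v_i$ is queried. Call $i\ge2$ *lucky* if $\beta_i<\infty$ and $\beta_i\le\beta_l$ for some parent $l$. Call a pool *heavy* if more than one hundredth of its cells are queried. We claim that
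$$\mathbb P(i\text{ is lucky and }\mathcal P_i\text{ is not heavy})\le\tfrac1{100}.\tag{2}$$

To prove this, condition on the player's randomness and on all variables other than $v_i$ and its shares. Given $v_i$, any proper subset of these shares is independent and uniform. We may therefore generate the shares as the parents are queried, breaking ties by index. Each parent except the last receives the next term of an i.i.d. uniform sequence independent of $v_i$. The last receives the remaining difference.

Consider an auxiliary run with the same sequence, in which every cell of $\mathcal P_i$ is reported empty. Stop it once the round containing the last parent has been named, or when the player stops. This run is independent of $v_i$. It names the same cells as the real run through round $\min\{\beta_i,\max_{l\to i}\beta_l\}$. On the event in (2), $v_i$ is thus among the first $\lfloor|\mathcal P_i|/100\rfloor$ distinct cells of $\mathcal P_i$ named in the auxiliary run. This proves (2).

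At most $c_0M/(M/(200K))=K/50$ pools are heavy, so the expected number of lucky vertices is at most $0.03K$. With probability at least $0.88$, at most $K/4$ vertices are lucky. On that event there is a path of at least $K/4$ vertices that are not lucky. If the player wins, then $\beta_i$ is finite and strictly increasing along this path, which contradicts $H+1<K/4$. ∎

For $\epsilon>0$, define
$$f_\tau(x)=\epsilon\sum_{z\in\tau}\phi\big((x-z)/a_j\big).$$

**Lemma 4.** *We have $r_{f_\tau}(x)=\epsilon$ for every $x\notin G_\tau$.*

*Proof.* The function takes values in $[0,\epsilon]$ and equals $\epsilon$ on $G_\tau$. It suffices to show that every other group has robust value zero. This holds for the dense group. It also holds for the groups of other levels, since each contains a point inside its own root.

A level-$j$ chain $\tau'$ has positive value only if all its sites belong to $\tau$. Suppose that this holds and that $\tau'$ starts with $w_1,\dots,w_{i-1}$, so that its $i$-th cell is $v_i$. If $i<K$, then $\tau$ has only the $m$ sites $\mathcal C(w_i)$ in that cell. Hence $\tau'$ cannot end there and must continue with $w_i$. If $i=K$, then $\tau'$ must end with $S$, because each $\mathcal C(w)$ contains $2m-1$ or $2m$ and so is not a subset of $[m+1]$. By induction, $\tau'=\tau$. ∎

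The next lemma reduces noisy samples to exact queries through an erasure coupling.

**Lemma 5.** *There is a constant $c_1>0$ such that the following holds if $T\epsilon^2\le c_1M/m^2$. If a $B$-batch algorithm run on $f_\tau$ reports a point of $G_\tau$ with probability $\pi$, then some player with at most $c_0M/8$ queries and $B+1$ rounds wins with probability at least $\pi-\frac14$.*

*Proof.* Give each level-$j$ site $z$ a stack of independent $N(\epsilon\mathbf 1\{z\in\tau\},\sigma^2)$ samples. To answer a query at $x$ in the ball around $z$, take the next sample $Y$ from that stack. Return $\varphi Y$ plus independent $N(0,(1-\varphi^2)\sigma^2)$ noise, where $\varphi=\phi((x-z)/a_j)$. Answer queries outside all the balls with pure noise. These responses have the correct law, so it remains to simulate the stacks.

Let $p=c_0/(256m)$ and $n_0=\lfloor(2\sigma p/\epsilon)^2\rfloor$. The first $n_0$ entries of a stack have law $\mu_1$ if $z\in\tau$ and $\mu_0$ otherwise. By Pinsker's inequality, these laws are within total variation distance $p$. Hence there are probability measures $\mu,\mu_0',\mu_1'$ with $\mu_\iota=(1-p)\mu+p\mu'_\iota$ for $\iota=0,1$.

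The player marks each site independently with probability $p$, and queries the cells of marked sites in an initial round. It draws the first $n_0$ entries from the appropriate $\mu'_\iota$ at marked sites, and from $\mu$ elsewhere. It then spends one round per batch. In that round it queries the cell of every site whose sample count first exceeds $n_0$, after which it can generate the rest of that stack. The simulation is exact.

There are at most $4mM$ sites, so by Markov's inequality more than $c_0M/16$ are marked with probability at most $\frac14$. In that case the player gives up at the start. The later queries number at most $T/(n_0+1)\le T\epsilon^2/(2\sigma p)^2$, which is at most $c_0M/16$ for small enough $c_1$. ∎

#### B.1.2 Completion of the Proof

Let $b=\min\{B,B_T\}$ and $j=j(b)$, so that $M=\Theta(\bar\gamma_{T/b})$ and $m=\Theta((\log T)^3)$. For a large integer constant $C_0\ge13$ and a small constant $c_2>0$, set
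$$K=\min\{C_0B,\lfloor c_0M/2\rfloor\},\qquad\epsilon=c_2\,m^{-(\nu+1)}\sqrt{\bar\gamma_{T/b}/T}.$$

We have $K\le K_j$ in Theorem 1. The same holds in Theorem 2, because $B\le(\log T)^A$ and $j=\Theta(\log T)$. Moreover $K=O(b)$: this is immediate if $b=B$, and otherwise $K\le M\le\bar\gamma_{T/B_T}=b$. By (F3) and (1),
$$\|f_\tau\|_k^2=O\big(\epsilon^2Km\,(m2^j)^{2\nu}\big)=O(c_2^2).$$
For small enough $c_2$, we thus have both $\|f_\tau\|_k\le\Psi$ and $T\epsilon^2\le c_1M/m^2$.

Apply Lemma 3 to the player from Lemma 5. Case (b) holds if $K=C_0B$, and case (a) holds otherwise. Every $B$-batch algorithm therefore has $\pi\le\frac12$. By Lemma 4, there is some $\tau$ on which its simple regret equals $\epsilon$ with probability at least $\frac12$. This gives $r^*_\rho(T,B)\ge\epsilon/2$, which proves both lower bounds. ∎

### B.2 Upper Bounds in Theorems 1 and 2

#### B.2.1 The Algorithm

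We begin with two reductions. First, call level $j$ *low* if $Z_j\le\log T$. At low levels, we treat each point $x_{\tau,z}$ as a separate site of $\tau$ in place of $z$. There are at most $\log T$ such sites. At all other levels, (F1) gives $|f(x_{\tau,z})-f(z)|=O(1/T)$.

Second, we discard the levels above $J=\lceil\alpha^{-1}\log_2T\rceil$. On every root of level at least $J$, we have $f=f(0)+O(1/T)$. Thus no discarded group beats a level-$J$ chain with an empty message list by more than $O(1/T)$.

Let $F(\tau)=\min_{z\in\tau}f(z)$, and let $F^*$ be its maximum over the remaining chains. The two reductions give
$$r_f(x)\le F^*-F(\tau)+O(1/T)\qquad\text{for }x\in G_\tau.\tag{3}$$

The algorithm has parameters $\epsilon\ge T^{-1/2}$ and $j_0$. A level is *open* if it is low or at most $j_0$, and all chains of open levels are *available*. Every other level keeps a legal *certified list*, initially empty. A chain of such a level is available if its message list is a prefix of the certified list.

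Each site has an interval $[L(z),U(z)]$, initially $[-\Psi,\Psi]$, and a width $W(z)$, initially $2\Psi$. A message $w$ *passes* at a cell if, over the sites of that cell,
$$\min_{z\in\mathcal C(w)}L(z)\ \ge\ \max_{z'\notin\mathcal C(w)}U(z')+\epsilon.$$

The algorithm repeats the following steps until time $T$.

1. While some message passes at the last cell determined by a certified list and can legally be appended, append it. We call this an *extension*.
2. Compute
$$\underline F=\max_{\tau\text{ available}}\min_{z\in\tau}L(z),\qquad I(\tau)=\min_{z\in\tau}U(z)+\max_{z\in\tau}W(z).$$
Call an available chain *plausible* if $I(\tau)\ge\underline F$. Let $\omega$ be the largest width of a site in a plausible chain.
3. If $\omega\le\epsilon$, play a point in the group of a plausible chain for all remaining time.
4. Otherwise, use one batch to *refine* each site $z$ of width $\omega$ that lies in a plausible chain. To do so, pick one such chain $\tau$, and play and query $x_{\tau,z}$ a total of $\lceil C\omega^{-2}\log T\rceil$ times. Intersect the interval of $z$ with the interval of radius $\omega/4$ around the sample mean, and halve $W(z)$.

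There are at most $T$ refinements, and each has bias $O(1/T)\le\omega/8$. For large $C$, Gaussian concentration shows that with probability at least $1-1/T$, we always have
$$L(z)\le f(z)\le U(z),\qquad U(z)-L(z)\le W(z).$$
We assume this event below. If an interval becomes empty or the batch budget would be exceeded, the algorithm uses its last batch arbitrarily. The failure event contributes $O(1)$ to the expected regret.

#### B.2.2 Auxiliary Lemmas

**Lemma 6.** *The total number $E$ of extensions is $O(2^{-2\nu j_0}/\epsilon^2)$.*

*Proof.* If $w$ passes at a cell $v$, there is a number $y$ with $f\ge y+\epsilon/2$ on $\mathcal C(w)$ and $f\le y-\epsilon/2$ on the other sites. Suppose that a polynomial $P$ satisfies $\|f-P\|_{L^\infty(v)}<\epsilon/2$. Then $P-y$ alternates strictly in sign at $2q$ collinear points, so $\deg P\ge q$.

Extensions at one level occur at distinct cells. By (F2), level $j$ therefore has $O(2^{-2\nu j}/\epsilon^2)$ extensions. Summing over $j>j_0$ gives the claim. ∎

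**Lemma 7.** *In Step 2, every plausible chain $\tau$ satisfies $F^*-F(\tau)\le4\omega+\epsilon$.*

*Proof.* We first find an available chain with $I\ge F^*-\epsilon$. Let $\tau^*=(w_1,\dots,w_{K-1};S)$ attain $F^*$. If it is available, then $I(\tau^*)\ge F^*$.

Otherwise, let $i$ be minimal such that $(w_1,\dots,w_i)$ is not a prefix of the certified list. We claim that $w_i$ does not pass at $v_i$. If the certified list has exactly $i-1$ messages, this holds because Step 1 has finished. If it has a different $i$-th message, it holds because two different sets of size $m_j$ cannot both lie strictly above their complements in $f$-value.

Hence $v_i$ has sites $z\in\mathcal C(w_i)$ and $z'\notin\mathcal C(w_i)$ with
$$U(z')>L(z)-\epsilon\ge F^*-W(z)-\epsilon.$$
The chain $\tau'=(w_1,\dots,w_{i-1};\mathcal C(w_i)\cup\{z'\})$ is available. All its sites other than $z'$ belong to $\tau^*$, so they have $U\ge F^*$. Since $z\in\tau'$, we obtain $I(\tau')\ge F^*-\epsilon$.

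The available chain maximizing $I$ is plausible, so its widths are at most $\omega$. It follows that $F^*-\epsilon\le\underline F+2\omega$. Every plausible $\tau$ has $F(\tau)\ge I(\tau)-2\omega\ge\underline F-2\omega$, and the lemma follows. ∎

#### B.2.3 Completion of the Proof

Between extensions, $\underline F$ cannot decrease and $I$ cannot increase. The plausible set therefore shrinks, and $\omega$ at least halves after each batch. The number of batches is at most
$$(E+1)\lceil\log_2(2\Psi/\epsilon)\rceil+1\le(E+1)\log_2T.\tag{4}$$

The $O(1/T)$ terms in (3) sum to $O(1)$. Apart from these, Lemma 7 shows that a refinement at width $\omega>\epsilon$ costs $O(\omega^{-1}\log T)$ regret. Each site thus costs $O(\epsilon^{-1}\log T)$ in total.

Outside the low levels, the sampled sites lie in $O(2^{j_0d}+J+E)$ cells, each with $O((\log T)^3)$ sites. Adding the cost of Step 3, the expected regret is
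$$O\Big(\big(2^{j_0d}+E+\log T\big)\frac{(\log T)^4}\epsilon+T\epsilon\Big).\tag{5}$$

**Theorem 1.** Take $j_0=j(b)$ and $\epsilon=(\log T)^2\sqrt{\bar\gamma_{T/b}/T}$. Lemma 6 and (1) give $E=O(b/(\log T)^4)$, so (4) is at most $B$ when $B\ge2\log_2T$. Since $b\le\bar\gamma_{T/b}$, the bound (5) is $O((\log T)^2\sqrt{T\bar\gamma_{T/b}})$.

**Theorem 2.** Take $j_0=1$ and $\epsilon=T^{-1/2}$. Now $E\le\sum_{j\le J}K_j=O((\log T)^{A+2})$, and the claim follows from (4) and (5). ∎

### B.3 Proof of Theorem 3

Write $\ell=\log T$ and $f=\sum_\lambda\theta_\lambda\psi_\lambda$. By (F4), there is a constant $\kappa\ge1$ such that every function whose coefficients are bounded in absolute value by those of $f$ has norm at most $\kappa\Psi$. Also, $|\theta_\lambda|\le C_12^{-\nu|\lambda|}$ for a constant $C_1$. We consider only resolutions up to $\lceil\nu^{-1}\log_2T\rceil$, since the others contribute $O(1/T)$ uniformly.

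Let $\mathcal A$ be a sequential algorithm with $n$ queries and worst-case expected simple regret at most $r^*_\rho(n,n)+1/T$. Set $\epsilon=\ell\sqrt{\bar\gamma_{T/B}/T}$.

**Measurements.** Any point can be queried, because $x\in\mathcal N(x)$. If $X$ is uniform on $D_\lambda$ and $Y$ is its response, then $2^{|\lambda|d}\,\mathrm{vol}(D_\lambda)\psi_\lambda(X)Y$ is an unbiased $O(1)$-sub-Gaussian estimate of $\theta_\lambda$. For $e\le C_1$, we can therefore *measure* $\theta_\lambda$ to accuracy $e$ with $O(\ell/e^2)$ non-adaptive samples and failure probability $T^{-2}$. All measurements made are accurate with probability at least $1-1/T$.

To *record* $\lambda$, measure it to accuracy $\epsilon$ and soft-threshold the estimate at $\epsilon$. An accurate measurement gives $|\hat\theta_\lambda|\le|\theta_\lambda|$ and $|\hat\theta_\lambda-\theta_\lambda|\le2\epsilon$. Let $\hat f=\sum_{\lambda\text{ recorded}}\hat\theta_\lambda\psi_\lambda$.

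**Algorithm.** In the first batch, record every $\lambda$ with $|\lambda|\le j(B)$. Then repeat the following steps, aborting if the sample or batch budget would be exceeded.

1. Compute the expected number $n_\lambda$ of queries that $\mathcal A$ makes in $D_\lambda$ when run on $\hat f/\kappa$. This uses no real samples.
2. Use one batch for tests. For each unrecorded $\lambda$ and each $e\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$ with $e\le C_1$, independently with probability $\min\{1,n_\lambda e^2\ell^3\}$, measure $\theta_\lambda$ to accuracy $e$. *Flag* $\lambda$ if the estimate exceeds $2e$ in absolute value.
3. If some index is flagged, use one batch to record one such index. Otherwise, stop and report the output of a fresh simulation of $\mathcal A$ on $\hat f/\kappa$.

**Budgets.** When measurements are accurate, a flagged index has $|\theta_\lambda|>\epsilon$ and $|\lambda|>j(B)$. By (F4) and (1), the number $N$ of such indices is $O(2^{-2\nu j(B)}/\epsilon^2)=O(B/\ell^2)$. Since $N$ is an integer, the algorithm needs at most $2+2N\le B$ batches.

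Recording uses $O((\bar\gamma_{T/B}+B)\ell/\epsilon^2)=O(T/\ell)$ samples. For the tests, $\sum_\lambda n_\lambda=O(n\ell)$ and there are $O(\ell)$ values of $e$. Each test batch thus uses $O(n\ell^6)$ samples in expectation, and all of them together use $O(Bn\ell^6)=O(T/\ell)$. By Markov's inequality, the algorithm aborts with probability $O(1/\ell)$.

**Correctness.** At the start of an iteration, let $\Lambda$ be the set of unrecorded indices with $|\theta_\lambda|>3\epsilon$, and define
$$V=\sum_{\lambda\in\Lambda}n_\lambda\theta_\lambda^2,\qquad\tilde f=\hat f+\sum_{\lambda\in\Lambda}\theta_\lambda\psi_\lambda.$$

For each $\lambda\in\Lambda$, one of the values of $e$ satisfies $3e<|\theta_\lambda|\le6e$. That test flags $\lambda$ if it is selected and accurate. The conditional probability that none of these tests is selected is at most $\exp(-\ell^3V/36)$, which is at most $T^{-2}$ if $V\ge72/\ell^2$. By a union bound over iterations, with probability $1-O(1/\ell)$ the algorithm stops without aborting, with all measurements accurate, and with $V<72/\ell^2$.

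Condition on such a history. The coefficients of $\tilde f$ are bounded by those of $f$, and differ from them by at most $3\epsilon$ at the resolutions considered. Hence
$$\|\tilde f/\kappa\|_k\le\Psi,\qquad\|\tilde f-f\|_\infty=O(\ell\epsilon).$$

Each point lies in $O(\ell)$ of the boxes, so the Cauchy–Schwarz inequality gives
$$(\tilde f-\hat f)^2(x)\le C\ell\sum_{\lambda\in\Lambda}\theta_\lambda^2\,\mathbf 1\{x\in D_\lambda\}.$$
Let $\mathbb P_h$ be the law of a run of $\mathcal A$ on a function $h$. By the chain rule for KL divergence,
$$D_{\rm KL}\big(\mathbb P_{\hat f/\kappa}\,\|\,\mathbb P_{\tilde f/\kappa}\big)=O(\ell V)=O(1/\ell).$$

Under $\mathbb P_{\tilde f/\kappa}$, Markov's inequality shows that with probability at least $1-\delta/2$, the output $x$ satisfies
$$r_{\tilde f}(x)=\kappa\,r_{\tilde f/\kappa}(x)\le\frac{2\kappa}\delta\Big(r^*_\rho(n,n)+\frac1T\Big).$$
By Pinsker's inequality, the simulated output satisfies the same bound with probability at least $1-\delta/2-O(\ell^{-1/2})$. Finally, $r_f\le r_{\tilde f}+2\|f-\tilde f\|_\infty$ for every distance function. The total failure probability is at most $\delta$ for large $T$, which proves the theorem. ∎
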